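# Critical anchor weights for split equality generalized mixed equilibrium problems with demi-contractive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahaman, Liou, Ahmad and Ahmad studied split equality equilibrium problems in which a bifunction $F$ is evaluated at an anchored point $\lambda x+(1-\lambda)b$, while a monotone mapping $T$ and a convex function are evaluated at $x$. We let the anchor follow the iteration and determine how small the weight $\lambda$ can be. The critical weight is $1$ for general monotone $F$ and $T$, $2/3$ if one of them is of potential type, and $1/2$ if both are. Above it, the iterates converge weakly for consistent problems, given demi-closedness, an explicit step size bound, and slowly varying resolvent parameters bounded away from zero. For $\lambda<1$ at or below it, no constant choice of parameters gives convergence for all data. As an application, the $\theta$-method for monotone evolution variational inequalities, with the constraint imposed at the new time level, is unconditionally stable exactly when $\theta\ge 2/3$.

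**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** split equality problem; generalized mixed equilibrium problem; anchored resolvent; demi-contractive mapping; $\theta$-method

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Extending the equilibrium problem of Blum and Oettli [1], Peng and Yao [2] sought $p\in C$ such that
$$F(p,y)+\langle Tp,y-p\rangle+\phi(y)-\phi(p)\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $\mathrm{GMEP}(F,T,\phi)$ for the set of these points.

Moudafi and Al-Shemas [3] coupled two fixed point problems through bounded linear mappings $A:H_1\to H_3$ and $B:H_2\to H_3$, and Ma *et al.* [4] added equilibrium constraints. For triples $(F,T,\phi)$ on $C_1\subseteq H_1$ and $(G,S,\varphi)$ on $C_2\subseteq H_2$, the problem is to find an element of the set $\Omega$ of pairs $(p,q)$ with
$$p\in \mathrm{GMEP}(F,T,\phi)\cap\operatorname{Fix}P,\quad q\in\mathrm{GMEP}(G,S,\varphi)\cap\operatorname{Fix}Q,\quad Ap=Bq.\tag{1.2}$$

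In 2015, Rahaman *et al.* [5], building on [6], treated demi-contractive $P$ and $Q$ and replaced the first term of (1.1) by $F(\lambda p+(1-\lambda)b,y)$. We call $b\in C$ the *anchor* and $\lambda\in(0,1]$ the *weight*. They assumed that
$$F(\lambda x+(1-\lambda)b,x)=0,\qquad F(\lambda x+(1-\lambda)b,y)+F(\lambda y+(1-\lambda)b,x)\le0.\tag{1.3}$$
All their applications have $\lambda=1$ or $F=0$. It is natural to ask how far below $1$ the weight can go.

The role of $b$ must be settled first. If $\lambda<1$ and (1.3) holds for every $b$, then $F=0$ (Lemma 2.1). If (1.3) holds for one $b$, a change of variables writes the anchored term as
$$F_b(x,y)=\lambda^{-1}F\big(\lambda x+(1-\lambda)b,\ \lambda y+(1-\lambda)b\big),\tag{1.4}$$
where $F$ now denotes an ordinary monotone bifunction on $\lambda C+(1-\lambda)b$. We therefore start from a monotone $F$ on $C$ and use (1.4). For $F(x,y)=\langle Ux,y-x\rangle$, this gives $F_b(x,y)=\langle U(\lambda x+(1-\lambda)b),y-x\rangle$.

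A fixed anchor generally changes the solutions of (1.1), so we anchor each step at the preceding one. Let $J_r^{F,T}(x;b)$ be the resolvent of $(F_b,T,\phi)$, defined in Lemma 2.2. With weights $\lambda_1$ for $F$ and $\lambda_2$ for $G$, the scheme of [5] becomes
$$\begin{cases}
u_n=J^{F,T}_{r_n}(x_n;u_{n-1}), & v_n=J^{G,S}_{r_n}(y_n;v_{n-1});\\
x_n'=u_n-\gamma_nA^*(Au_n-Bv_n), & y_n'=v_n+\gamma_nB^*(Au_n-Bv_n);\\
x_{n+1}=(1-\alpha_n)x_n'+\alpha_nPx_n', & y_{n+1}=(1-\alpha_n)y_n'+\alpha_nQy_n',
\end{cases}\tag{1.5}$$
where $(u_0,v_0)\in C_1\times C_2$ and $(x_1,y_1)\in H_1\times H_2$.

In this paper, we show that the critical weights for (1.5) are the following. Potential type (Definition 2.2) includes gradients of convex functions, and in particular zero.

| | $T$ monotone | $T$ of potential type |
|---|---|---|
| $F$ monotone | $1$ | $2/3$ |
| $F$ of potential type | $2/3$ | $1/2$ |

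Theorem 3.1 gives convergence above these weights, under standard assumptions and an explicit bound on $\alpha_n$ and $\gamma_n$. No Lipschitz condition is needed. Theorem 3.2 gives counterexamples for all remaining $\lambda<1$ and all constant parameters.

The closest earlier work concerns the special case
$$0\in \frac{u_n-u_{n-1}}r+U\big(\lambda u_n+(1-\lambda)u_{n-1}\big)+\partial\phi(u_n),\tag{1.6}$$
which is the $\theta$-method with $\theta=\lambda$. For $\phi=0$ it is the proximal point algorithm with relaxation $1/\lambda$, which converges for $\lambda>1/2$ [7]. For variational inequalities with nonsymmetric $U$, the analyses known to us restrict the time step when $\lambda<1$; see [8, 9]. We show that a constraint moves the threshold for unconditional stability from $1/2$ to $2/3$.

Our proofs combine monotonicity inequalities between different iterates, an idea from multiplier theory [10, 11]. The three-point inequality (2.6) is classical [12], and 3-monotonicity has been used to control the residuals of extragradient methods [13].

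## 2 Preliminaries

A triple $(F,T,\phi)$ on $C$ is always assumed to satisfy:

- (B1) $F:C\times C\to\mathbb R$, $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$;
- (B2) $F(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (B3) $T:C\to H$ is monotone and hemicontinuous;
- (B4) $\phi:C\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

For $x\in\operatorname{dom}\phi$, put $\Phi(x,y)=\langle Tx,y-x\rangle+\phi(y)-\phi(x)$. Write $\mu=1-\lambda$ and $\nu=2\lambda-1$. For any sequence, let $\delta z_n=z_n-z_{n-1}$ and $\bar z_n=\lambda z_n+\mu z_{n-1}$. Then
$$2\langle\delta z_n,\bar z_n\rangle=\delta\big(\|z_n\|^2\big)+\nu\|\delta z_n\|^2.\tag{2.1}$$

**Definition 2.1** Let $0\le k<1$. A mapping $P:H\to H$ with fixed points is *$k$-demi-contractive* if
$$\|Px-p\|^2\le\|x-p\|^2+k\|x-Px\|^2,\quad\forall x\in H,\ p\in\operatorname{Fix}P.$$
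We call $I-P$ *demi-closed at zero* if $z_n\rightharpoonup z$ and $z_n-Pz_n\to0$ imply $Pz=z$. We call $P$ *demi-compact* if every bounded sequence with $z_n-Pz_n\to0$ has a strongly convergent subsequence.

**Definition 2.2** A bifunction $\Theta$ is *3-monotone* if $\Theta(x,y)+\Theta(y,z)+\Theta(z,x)\le0$ for all $x,y,z$. It is *of potential type* if $\Theta(x,y)\le f(y)-f(x)$ for some $f:C\to\mathbb R$. The second property implies the first. We apply both terms to $T$ through $\Theta(x,y)=\langle Tx,y-x\rangle$.

**Definition 2.3** The weight $\lambda\in(0,1]$ is *admissible* for $(F,T)$ if one of the following holds:

- (W1) $\lambda>2/3$ and $T$ is 3-monotone;
- (W2) $\lambda>2/3$ and $F$ is 3-monotone;
- (W3) $\lambda>1/2$ and both $F$ and $T$ are of potential type;
- (W4) $\lambda=1$.

Fix a case that applies. Put $c=\mu/\nu$ in case (W3) and $c=2\mu/(3\lambda-2)$ otherwise, and set
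$$K=\Big(\frac{1+2c}{\nu}\Big)^2+\mu^2-1.\tag{2.2}$$

We use three standard results.

- *KKM theorem* [14]. If weakly compact sets $M(y)$, $y\in Y\subseteq H$, satisfy $\operatorname{co}\{y_1,\dots,y_j\}\subseteq\bigcup_iM(y_i)$ for all finite subsets of $Y$, then they have a common point.
- *Farkas' lemma.* A finite system $\langle a,z_i\rangle\le\beta_i$ has a solution $a$ if $\sum t_i\beta_i\ge0$ whenever $t_i\ge0$ and $\sum t_iz_i=0$.
- *Opial's lemma* [15]. If $\|z_n-z\|$ converges for each $z$ in a nonempty set containing all weak cluster points of $\{z_n\}$, then $\{z_n\}$ converges weakly to a point of that set.

**Lemma 2.1** *Let $0<\lambda<1$. If a bifunction $F$ satisfies (B2), and (1.3) holds for all $x,y,b\in C$, then $F=0$.*

*Proof* Let $z$ lie strictly between distinct points $x,y\in C$. For $w\in[x,y]$ near $z$, the point $b=(z-\lambda w)/\mu$ lies in $[x,y]$, so $F(z,w)=0$. Convexity gives $F(z,y)\ge0$, and letting $z\to x$ gives $F(x,y)\ge0$. Thus $F\ge0$, and the inequality in (1.3) with $b=x$ forces $F=0$. □

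**Lemma 2.2** *For $x\in H$, $b\in C$ and $r>0$, there is a unique $u=J_r^{F,T}(x;b)\in\operatorname{dom}\phi$ such that*
$$F_b(u,y)+\Phi(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$

*Proof* We follow the usual argument [1, 5]. The bifunction $\Theta(z,y)=F_b(z,y)+\langle Tz,y-z\rangle$ satisfies (B1) and (B2). Let $\psi=\phi+\|\cdot-x\|^2/(2r)$. For $y\in\operatorname{dom}\phi$, the set
$$M(y)=\{z\in C:\Theta(y,z)+\psi(z)\le\psi(y)\}$$
is closed, convex and bounded. A convex combination $z=\sum t_iy_i$ satisfies
$$\sum_i t_i\big(\Theta(y_i,z)+\psi(z)-\psi(y_i)\big)\le\sum_{i,j}t_it_j\Theta(y_i,y_j)\le0.$$
By the KKM theorem, these sets have a common point $u$. For $y\in\operatorname{dom}\phi$ and $z_t=u+t(y-u)$, $0<t<1$, we get
$$0=\Theta(z_t,z_t)\le t\Theta(z_t,y)+(1-t)\big(\psi(z_t)-\psi(u)\big).$$
Divide by $t$ and let $t\downarrow0$ to obtain the required inequality. Adding the inequalities for two solutions proves uniqueness. □

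The next lemma replaces a subdifferential sum rule, which need not hold here.

**Lemma 2.3** *Let $u\in\operatorname{dom}\phi$, $b\in C$ and $m=\lambda u+\mu b$. Suppose that $F_b(u,y)+\Phi(u,y)\ge\langle s,y-u\rangle$ for all $y\in C$. For each finite $\mathcal Y\subseteq C$, we can write $s=a+g$ with*
$$\langle a,y-m\rangle\le F(m,y),\qquad\langle g,y-u\rangle\le\Phi(u,y),\quad\forall y\in\mathcal Y.$$

*Proof* Substitute $g=s-a$ and discard inequalities with infinite right side. By Farkas' lemma, it suffices to show that
$$\sum\xi_yF(m,y)+\sum\eta_y\Phi(u,y)\ge\langle s,d\rangle$$
whenever $\xi_y,\eta_y\ge0$ and $d=\sum\xi_y(y-m)=\sum\eta_y(y-u)$. After scaling, $\sum\xi_y\le1$ and $\sum\eta_y\le1$, so $u+d\in C$. By convexity, the left side is at least
$$\lambda^{-1}F(m,m+\lambda d)+\Phi(u,u+d)=F_b(u,u+d)+\Phi(u,u+d)\ge\langle s,d\rangle.\qquad\square$$

To treat all admissible weights together, we define two more operations on sequences:
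$$\hat z_n=\begin{cases}\bar z_n&\text{in case (W2)},\\ z_n&\text{otherwise},\end{cases}\qquad
\tilde z_n=\begin{cases}z_n&\text{in case (W3)},\\ \delta\hat z_n&\text{otherwise}.\end{cases}$$

**Lemma 2.4** *Let $\lambda$ be admissible, $p\in\mathrm{GMEP}(F,T,\phi)$ and $u_0\in C$. Suppose that $u_n\in\operatorname{dom}\phi$ and $s_n\in H$ satisfy*
$$F_{u_{n-1}}(u_n,y)+\Phi(u_n,y)\ge\langle s_n,y-u_n\rangle,\quad\forall y\in C,\ n\ge1.$$
*Put $m_n=\bar u_n$. Then there are numbers $W_n\ge0$ such that, for $n\ge3$,*
$$\langle\hat s_n,m_n-p\rangle+c\langle\tilde s_n,\delta m_n\rangle\ge(1+c)W_n-cW_{n-1}.\tag{2.3}$$

*Proof* Write $s_n=a_n+g_n$ by Lemma 2.3, using $\mathcal Y_n=\{p\}\cup\{u_j,m_j:1\le j\le n+2\}$. Fix $n$. Lemma 2.3 with weight $1$, $u=p$ and the same set gives $0=a^*+g^*$. By monotonicity,
$$\omega_n'=\langle\delta a_n,\delta m_n\rangle\ge0,\qquad\omega_n''=\langle\delta g_n,\delta u_n\rangle\ge0,$$
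and $\langle a_j-a^*,m_j-p\rangle\ge0$ and $\langle g_j-g^*,u_j-p\rangle\ge0$ for $1\le j\le n$. This settles (W4), with $W_n=0$.

In cases (W1) and (W2), we shall find $\omega_n\ge0$ with
$$\langle\hat s_n,m_n-p\rangle\ge-\mu\omega_n,\tag{2.4}$$
$$\langle\delta\hat s_n,\delta m_n\rangle\ge\nu\omega_n-\mu\omega_{n-1}.\tag{2.5}$$
Since $c\nu=(c+2)\mu$, these give (2.3) with $W_n=\mu\omega_n$. Notice that $\nu>\mu$ exactly when $\lambda>2/3$.

If $\Theta$ is 3-monotone and $\langle\xi_i,z_j-z_i\rangle\le\Theta(z_i,z_j)$ for $i,j\in\{1,2,3\}$, summing around the cycle $1,3,2$ gives
$$\langle\xi_2-\xi_1,z_3-z_1\rangle\ge-\langle\xi_2-\xi_3,z_2-z_3\rangle.\tag{2.6}$$

*Case (W1).* Take $\omega_n=\omega_n''$. Applying (2.6) to $\Phi$ at $(p,u_n,u_{n-1})$ and at $(u_n,u_{n-1},u_{n-2})$, we obtain
$$\langle g_n-g^*,u_{n-1}-p\rangle\ge-\omega_n,\qquad\langle\delta g_n,u_n-u_{n-2}\rangle\ge-\omega_{n-1}.$$
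The first inequality gives (2.4), because
$$\langle s_n,m_n-p\rangle=\langle a_n-a^*,m_n-p\rangle+\lambda\langle g_n-g^*,u_n-p\rangle+\mu\langle g_n-g^*,u_{n-1}-p\rangle.$$
The second gives (2.5), because $\omega_n'\ge0$ and $\delta m_n=\nu\,\delta u_n+\mu(u_n-u_{n-2})$.

*Case (W2).* Take $\omega_n=\omega_n'+\lambda\omega_n''$. Apply (2.6) to $F$ at $(p,m_{n-1},m_n)$ and at $(m_n,m_{n-2},m_{n-1})$. Since $\delta\bar a_n=\nu\,\delta a_n+\mu(a_n-a_{n-2})$, we obtain
$$\langle\bar a_n-a^*,m_n-p\rangle\ge-\mu\omega_n',\qquad\langle\delta\bar a_n,\delta m_n\rangle\ge\nu\omega_n'-\mu\omega_{n-1}'.$$
Direct expansion gives
$$\langle\bar g_n-g^*,m_n-p\rangle=\lambda\langle g_n-g^*,u_n-p\rangle+\mu\langle g_{n-1}-g^*,u_{n-1}-p\rangle-\lambda\mu\omega_n'',$$
$$\langle\delta\bar g_n,\delta m_n\rangle=\lambda\nu\omega_n''-\mu\nu\omega_{n-1}''+\lambda\mu\langle g_n-g_{n-2},u_n-u_{n-2}\rangle.$$
The inner products on the right are nonnegative and $\nu\le\lambda$, so (2.4) and (2.5) follow by addition.

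*Case (W3).* Choose $f$ and $\psi$ with $f(p)=\psi(p)=0$, $F(x,y)\le f(y)-f(x)$ and $\Phi(x,y)\le\psi(y)-\psi(x)$. For $n\ge2$, we have
$$W_n:=f(m_n)+\lambda\psi(u_n)+\mu\psi(u_{n-1})\ge\langle a^*+g^*,m_n-p\rangle=0.$$
Since $(1+c)\mu=c\lambda$, we also have
$$m_n-p+c\,\delta m_n=u_n-p+c\mu(u_n-u_{n-2}).$$
Pair the left side with $a_n$ and the right side with $g_n$. The sum is at least
$$(1+c)f(m_n)-cf(m_{n-1})+(1+c\mu)\psi(u_n)-c\mu\psi(u_{n-2}),$$
which equals $(1+c)W_n-cW_{n-1}$. □

**Lemma 2.5** *Let $\lambda$ be admissible, $p\in\mathrm{GMEP}(F,T,\phi)$, $r_n>0$ and $r_{n+1}/r_n\to1$. For $u_0\in C$ and any sequence $\{x_n\}\subset H$, put*
$$u_n=J_{r_n}^{F,T}(x_n;u_{n-1}),\qquad d_n=x_n-u_{n-1},\qquad h_n=\|x_n-p\|^2-\|u_{n-1}-p\|^2.$$

(i) *For each $K'>K$ there are $\eta>0$ and $M$ such that, for all $N$,*
$$\eta\Big(\|u_N-p\|^2+\sum_{n=1}^N\|\delta u_n\|^2\Big)\le M+\sum_{n=1}^N\big(h_n+K'\|d_n\|^2\big).$$

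*Suppose also that $\{u_n\}$ is bounded and $\sum(\|d_n\|^2+\|\delta u_n\|^2)<\infty$. Then:*

(ii) *There are numbers $\kappa_n\to0$ with $\delta(\|u_n-p\|^2+\kappa_n)\le h_n$ for large $n$.*

(iii) *If $\liminf r_n>0$, every weak cluster point of $\{u_n\}$ lies in $\mathrm{GMEP}(F,T,\phi)$.*

*Proof* Lemma 2.4 applies with $r_ns_n=x_n-u_n=d_n-\delta u_n$. Outside case (W2), put $w_n=r_n$ and $z_n=0$. In case (W2), put
$$w_n=\frac1\lambda\sum_{j\ge0}\Big(-\frac\mu\lambda\Big)^jr_{n+j},\qquad z_n=\lambda\Big(\frac{w_n}{r_n}-1\Big)(d_n-\delta u_n)-\mu d_n.$$
In that case $\lambda w_n+\mu w_{n+1}=r_n$, and $w_n/r_n\to1$ by dominated convergence. In every case, therefore,
$$w_n\hat s_n=d_n-\delta\hat u_n+\delta z_n,\qquad w_n\tilde s_n=\tilde d_n-\delta\tilde u_n+o(\sigma_n),\tag{2.7}$$
where $\sigma_n^2=\sum_{j=n-2}^n(\|d_j\|^2+\|\delta u_j\|^2)$.

We claim that
$$2\langle\delta\hat u_n,m_n-p\rangle+2c\langle\delta\tilde u_n,\delta m_n\rangle\ge\delta\big(\|\hat u_n-p\|^2+L_n\big)+\nu^2\|\delta u_n\|^2\tag{2.8}$$
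for the following numbers $L_n\ge0$.

- In cases (W1) and (W4), take $L_n=c\|\delta u_n\|^2$ and apply (2.1) to $u_n-p$ and to $\delta u_n$.
- In case (W2), take $L_n=c\|\delta m_n\|^2+\mu\nu\|\delta u_n\|^2$. Apply (2.1) with weight $1$ to $m_n-p$ and to $\delta m_n$, and use $\|\delta m_n\|^2\ge\lambda\nu\|\delta u_n\|^2-\mu\nu\|\delta u_{n-1}\|^2$.
- In case (W3), take $L_n=c\mu\|\delta u_n\|^2$. Apply (2.1) to $u_n-p$, and use $2\langle\delta u_n,\delta m_n\rangle\ge\mu\,\delta(\|\delta u_n\|^2)$.

Multiply (2.3) by $2w_n$. For large $n$ we have $w_n>0$ and $cw_n\le(1+c)w_{n-1}$, so the right side is at least $2(1+c)\delta(w_nW_n)$. On the left, use (2.7), (2.8) and the identities
$$2\langle d_n,m_n-p\rangle=h_n-\|d_n\|^2+2\lambda\langle d_n,\delta u_n\rangle,$$
$$\langle\delta z_n,m_n-p\rangle=\delta\langle z_n,m_n-p\rangle-\langle z_{n-1},\delta m_n\rangle.$$
Since either $z_n=0$ or $\hat u_n=m_n$, we obtain, for all $n$ from some index $n_0$ on,
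$$\delta V_n+\nu^2\|\delta u_n\|^2+\|d_n\|^2\le h_n+R_n,\tag{2.9}$$
where
$$V_n=\|\hat u_n-z_n-p\|^2-\|z_n\|^2+L_n+2(1+c)w_nW_n,$$
$$R_n=2\lambda\langle d_n,\delta u_n\rangle+2\langle c\tilde d_n-z_{n-1},\delta m_n\rangle+o(\sigma_n^2).$$

(i) Let $D_N^2=\sum_{n\le N}\|d_n\|^2$ and $E_N^2=\sum_{n\le N}\|\delta u_n\|^2$. Over $n_0\le n\le N$, the $\ell^2$-norms of $\delta m_n$ and $\tilde d_n$ are at most $E_N$ and $2D_N$, respectively. Also $z_n=-\mu d_n+o(\sigma_n)$ or $z_n=0$. For each $\epsilon>0$, the Cauchy–Schwarz inequality thus gives a constant $M_\epsilon$ with
$$\|z_N\|^2+\sum_{n=n_0}^N|R_n|\le\mu^2D_N^2+2(1+2c)D_NE_N+\epsilon(D_N^2+E_N^2)+M_\epsilon.$$
By (2.2), the form $\nu^2E^2-2(1+2c)DE+(K'+1-\mu^2)D^2$ is positive definite. Summing (2.9) and taking $\epsilon$ small, we find $\eta'>0$ and $M$ with
$$\|\hat u_N-z_N-p\|^2+\eta'(D_N^2+E_N^2)\le M+\sum_{n\le N}h_n+K'D_N^2.$$
This proves (i), since $\|u_N-\hat u_N+z_N\|=O(D_N+E_N)$.

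(ii) Now $\sum|R_n|<\infty$. By (2.3) and (2.7),
$$(1+c)w_nW_n\le(c+\tfrac12)w_{n-1}W_{n-1}+o(1),$$
so $w_nW_n\to0$. Hence $V_n-\|u_n-p\|^2\to0$. In view of (2.9), take $\kappa_n=V_n-\|u_n-p\|^2+\sum_{j>n}|R_j|$.

(iii) Here $s_n\to0$. Let $p^*$ be a weak cluster point. By Lemma 2.2 with weight $1$, $r=1$ and $x=p^*$, there is $y$ such that
$$y\in\mathrm{GMEP}(F,T,\phi-\langle s,\cdot\rangle),\quad\text{where } s=p^*-y.$$
Apply Lemma 2.4 to this triple, with $y$ and $s_n-s$ in place of $p$ and $s_n$. It gives $W_n'\ge0$ with
$$(1+c)W_n'-cW_{n-1}'\le-\langle s,m_n-y\rangle+o(1).$$
Since $\delta m_n\to0$, the numbers $\xi_n=W_n'+\langle s,m_n-y\rangle$ satisfy $(1+c)\xi_n\le c\xi_{n-1}+o(1)$. Consequently
$$\|s\|^2=\langle s,p^*-y\rangle\le\limsup\xi_n\le0.$$
Thus $s=0$ and $p^*=y\in\mathrm{GMEP}(F,T,\phi)$. □

## 3 Convergence results

We first prove convergence for admissible weights, and then show that their ranges cannot be enlarged.

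**Theorem 3.1** *Let $(F,T,\phi)$ and $(G,S,\varphi)$ satisfy (B1)–(B4), with admissible weights $\lambda_1,\lambda_2$ and corresponding constants $K_1,K_2$ from (2.2). Let $P$ and $Q$ be $k$-demi-contractive, with $I-P$ and $I-Q$ demi-closed at zero. Put $\Lambda=\|A\|^2+\|B\|^2$. Assume that $\Omega\ne\emptyset$ and that:*

(i) *$\inf\alpha_n>0$, $\inf\gamma_n>0$, $\alpha_n\le\alpha<1-k$, and $\gamma_n\le\gamma$ with $\gamma\Lambda<2$;*

(ii) *$\inf r_n>0$ and $|r_{n+1}-r_n|\to0$;*

(iii) *$\chi\max\{K_1,K_2\}<1$, where $\displaystyle\chi=\frac{\alpha}{1-k-\alpha}+\frac{\gamma\Lambda}{2-\gamma\Lambda}$.*

*Then:*

(I) *The sequence $\{(x_n,y_n)\}$ generated by (1.5) converges weakly to a point of $\Omega$.*

(II) *If $P$ and $Q$ are also demi-compact, the convergence is strong.*

*Proof* Fix $(p,q)\in\Omega$. By (ii), $r_{n+1}/r_n\to1$, so Lemma 2.5 applies in both spaces. We mark its quantities in $H_i$ by a superscript $i$. Put
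$$X_n=\gamma_n(2-\gamma_n\Lambda)\|Au_n-Bv_n\|^2,$$
$$Y_n=\alpha_n(1-k-\alpha_n)\big(\|x_n'-Px_n'\|^2+\|y_n'-Qy_n'\|^2\big).$$
As in [3, 5], expanding squares and using $Ap=Bq$ and demi-contractivity gives
$$\|x_n'-p\|^2+\|y_n'-q\|^2\le\|u_n-p\|^2+\|v_n-q\|^2-X_n,$$
$$\|x_{n+1}-p\|^2+\|y_{n+1}-q\|^2\le\|x_n'-p\|^2+\|y_n'-q\|^2-Y_n.$$
In $H_1\times H_2$, these two steps have squared lengths at most $\frac{\gamma\Lambda}{2-\gamma\Lambda}X_n$ and $\frac{\alpha}{1-k-\alpha}Y_n$. With the Cauchy–Schwarz inequality, we conclude that
$$h^1_{n+1}+h^2_{n+1}\le-(X_n+Y_n),\qquad\|d^1_{n+1}\|^2+\|d^2_{n+1}\|^2\le\chi(X_n+Y_n).\tag{3.1}$$

Choose $K'>\max\{K_1,K_2\}$ with $K'\chi<1$. Adding the two inequalities of Lemma 2.5(i), we get $\eta>0$ and $M$ such that
$$\eta\Big(\|u_N-p\|^2+\|v_N-q\|^2+\sum_{n\le N}\big(\|\delta u_n\|^2+\|\delta v_n\|^2\big)\Big)+(1-K'\chi)\sum_{n<N}(X_n+Y_n)\le M.$$
Hence the additional hypotheses of Lemma 2.5 hold in both spaces. Moreover,
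$$Au_n-Bv_n\to0,\qquad x_n'-Px_n'\to0,\qquad y_n'-Qy_n'\to0,\tag{3.2}$$
and the distances between $(x_n,y_n)$, $(x_n',y_n')$ and $(u_n,v_n)$ tend to zero.

By Lemma 2.5(ii) and (3.1), the sequence $\|u_n-p\|^2+\|v_n-q\|^2+\kappa_n^1+\kappa_n^2$ is eventually nonincreasing. So the distance from $(u_n,v_n)$ to each point of $\Omega$ converges. By Lemma 2.5(iii), (3.2) and demi-closedness, every weak cluster point lies in $\Omega$. Opial's lemma proves (I).

If $P$ and $Q$ are demi-compact, (3.2) gives a subsequence of $\{(x_n',y_n')\}$ converging strongly to the weak limit. The distance of the whole sequence to that point converges, so (II) follows. □

**Remark 3.1** Condition (iii) holds for all small $\alpha$ and $\gamma$, and it does not restrict the size of $r_n$. We do not claim that the constant (2.2) is optimal. For $\lambda_1=\lambda_2=1$ we have $K_1=K_2=0$, and we recover that case of [5, Theorem 3.1]. The range of $\alpha_n$ is printed there as $(k,1)$, but the proof uses $\alpha_n<1-k$.

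**Theorem 3.2** *Fix any constant parameters $\alpha_n=\alpha\in(0,1)$, $\gamma_n=\gamma>0$ and $r_n=r>0$, and write $\lambda=\lambda_1$. In each situation below, there are finite-dimensional data satisfying (B1)–(B4), and starting points, for which $\{x_n\}$ does not converge. In these data $\Omega\neq\emptyset$, $\phi=0$, the mappings $P,Q$ are continuous and $0$-demi-contractive, $U,T$ are linear and monotone, and $f$ is convex.*

(a) *$\lambda\le2/3$, $F(x,y)=\langle Ux,y-x\rangle$ and $T=0$.*

(b) *$\lambda\le2/3$ and $F(x,y)=f(y)-f(x)$.*

(c) *$\lambda\le1/2$, $F(x,y)=f(y)-f(x)$ and $T=0$.*

(d) *$\lambda<1$ and $F(x,y)=\langle Ux,y-x\rangle$.*

*In (a) and (b) with $\lambda<2/3$, and in (d), the iterates grow exponentially.*

*Proof* Take $H_2=H_3=\{0\}$. By scaling $F$ and $T$, we may assume that $r=1$. We choose $x_1$ so that $x_n=(1-\alpha)u_{n-1}+\alpha Pu_{n-1}$ for all $n\ge1$. In every example the origin is a solution. For the two forms of $F$, the equality $u_n=J_1^{F,T}(x_n;u_{n-1})$ follows, respectively, from
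$$\langle Um_n+Tu_n+u_n-x_n,y-u_n\rangle\ge0\ \ \forall y\in C_1,\qquad\text{or}\qquad x_n-u_n-Tu_n\in\partial f(m_n).\tag{3.3}$$

Index the standard basis $e_j$ of $\mathbb R^3$ modulo $3$. Let $\Pi e_j=e_{j+1}$, and let $\Sigma(x)$ be the sum of the coordinates of $x$. The matrix $\Gamma=\mu I+\lambda\rho\Pi$ satisfies
$$\langle\Gamma x,x\rangle=\Big(\mu-\frac{\lambda\rho}2\Big)\|x\|^2+\frac{\lambda\rho}2\Sigma(x)^2.\tag{3.4}$$

*Cases (a) and (b) with $\lambda<2/3$.* Take $P=I$ and $1<\rho<2\mu/\lambda$. By (3.4), both $\Gamma$ and $\Gamma^{-1}$ are strongly monotone.

For (a), take $C_1=\mathbb R^3_+$ and
$$U=\big((\beta+1)I-\rho\Pi\big)\Gamma^{-1},\qquad u_n=\rho^ne_n.$$
The matrix $U$ is monotone for large $\beta$. Since $m_n=\Gamma u_{n-1}$, we have $Um_n+u_n-u_{n-1}=\beta u_{n-1}$. This vector is nonnegative and orthogonal to $u_n$, so (3.3) holds.

For (b), take $C_1=\mathbb R^3$ and
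$$f(x)=\frac\beta{2\epsilon}\sum_i\min\{x_i,0\}^2,\qquad T=\frac\beta\rho(I-\epsilon\Pi)^{-1}\Gamma+\frac1\rho\Pi^{-1}-I.$$
Choosing first $\epsilon>0$ small and then $\beta$ large makes $T$ monotone. For $u_n=\rho^n\Gamma^{-1}(I-\epsilon\Pi)e_n$, we have $m_n=\rho^{n-1}(e_{n-1}-\epsilon e_n)$ and
$$u_{n-1}-u_n-Tu_n=-\beta\rho^{n-1}e_n=\nabla f(m_n).$$

*Cases (a) and (b) with $\lambda=2/3$.* Take $\rho=1$. Then $\Gamma=(I+2\Pi)/3$ is invertible and preserves $\Sigma$, so (3.4) gives $\langle\Gamma^{\pm1}x,x\rangle=\Sigma(x)^2/3$. For $\ell>0$ and $\beta=3\alpha\ell^2$, define mappings of $z=(x,t)\in\mathbb R^3\times\mathbb R$ by
$$U_\pm z=\big(\beta\Gamma^{\pm1}x,\ \alpha t-2\alpha\ell\,\Sigma(x)\big).$$
They are monotone, because $\langle U_\pm z,z\rangle=\alpha(t-\ell\Sigma(x))^2$.

Let $Pz$ be the projection of $(x+\alpha^{-1}(\Pi x-x),0)$ onto the ball of radius $\|z\|/2$ about the origin. Then $P$ is continuous and $0$-demi-contractive, with $\operatorname{Fix}P=\{0\}$. Fix $\xi$ with $\Sigma(\xi)=1$ and put $u_n=(\Pi^n\xi,\ell)$. For large $\ell$ the projection is inactive at every $u_n$. Hence $x_n=(\Pi^n\xi,(1-\alpha)\ell)$.

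For (a), take $\xi=e_0$, $C_1=\mathbb R^3_+\times\mathbb R$ and $U=U_-$. Then $Um_n+u_n-x_n=(\beta e_{n-1},0)$, so (3.3) holds.

For (b), take $\xi=\Gamma^{-1}e_0$, $C_1=\mathbb R^4$, $T=U_+$ and $f(x,t)=\beta\sum_i\max\{-x_i,0\}$. Then $m_n=(e_{n-1},\ell)$ and
$$x_n-u_n-Tu_n=(-\beta e_n,0)\in\partial f(m_n).$$
In both examples $\{x_n\}$ is a nonconstant cycle of period three.

*Case (c).* Take $C_1=\mathbb R$, $P=I$, $f(x)=2|x|$ and $u_n=(-1)^n$. Then $m_n=(\mu-\lambda)u_{n-1}$, so $u_{n-1}-u_n=2u_{n-1}\in\partial f(m_n)$.

*Case (d).* Let $Z(t_1,t_2)=(-t_2,t_1)$ on $C_1=\mathbb R^2$. Take $P=I$, $U=Z$, $T=-\lambda Z$ and $u_0\ne0$. Then $u_n=(I-\mu Z)u_{n-1}$, so $\|u_n\|^2=(1+\mu^2)^n\|u_0\|^2$. □

**Remark 3.2** The condition $|r_{n+1}-r_n|\to0$, taken from [5], cannot be dropped in case (W1) for any $\lambda<1$. Keep $H_2=H_3=\{0\}$. On $\mathbb R^2$, take $U=P=Z$, $T=0$ and $\phi(t_1,t_2)=\beta t_1^2/2$. Then $u_n=M(r_n)u_{n-1}$, where
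$$M(r)=\big(I+r\lambda Z+r\operatorname{diag}(\beta,0)\big)^{-1}\big((1-\alpha)I+(\alpha-r\mu)Z\big).$$
We have
$$\lim_{\beta\to\infty}M(1/\beta)=\begin{pmatrix}(1-\alpha)/2&-\alpha/2\\ \alpha&1-\alpha\end{pmatrix},\qquad\lim_{r\to\infty}M(r)=-\frac\mu\lambda\begin{pmatrix}1&0\\ \beta/\lambda&1\end{pmatrix}.$$
Taking first $\beta$ and then $r$ large makes the trace of $M(r)M(1/\beta)$ exceed $2$. Alternating these two parameters therefore produces unbounded orbits, however small $\alpha>0$ is.

## 4 Applications

### 4.1 Application to the split equality convex differentiable optimization problem

Let $\psi:H_1\to\mathbb R$ and $\zeta:H_2\to\mathbb R$ be convex and differentiable. Take
$$F(x,y)=\langle\nabla\psi(x),y-x\rangle,\qquad G(x,y)=\langle\nabla\zeta(x),y-x\rangle.$$
This problem was treated in [5, Section 4.1] with $\lambda_1=\lambda_2=1$. Scheme (1.5) evaluates the gradients at $\lambda_1u_n+(1-\lambda_1)u_{n-1}$ and $\lambda_2v_n+(1-\lambda_2)v_{n-1}$.

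**Theorem 4.1** *For these bifunctions, and under the remaining hypotheses of Theorem 3.1, conclusions (I) and (II) hold whenever $\lambda_1,\lambda_2>2/3$. If $T$ and $S$ are of potential type, they hold whenever $\lambda_1,\lambda_2>1/2$. For general monotone $T$, convergence can fail for every $\lambda_1<2/3$.*

*Proof* Both bifunctions are of potential type, so (W2) or (W3) applies. In Theorem 3.2(b) with $\lambda<2/3$, the function $f$ is differentiable, and $\psi=f$ gives the same orbit. □

### 4.2 Application to evolution variational inequalities

Let $U:H\to H$ be monotone and hemicontinuous, and let $\phi$ be proper, convex and lower semicontinuous on $H$. Then $U+\partial\phi$ is maximal monotone. If $s_0\in Uu_0+\partial\phi(u_0)$, the problem
$$-u'(t)\in Uu(t)+\partial\phi(u(t)),\qquad u(0)=u_0,$$
has a unique Lipschitz solution, and $\|u'(t)\|\le\|s_0\|$ almost everywhere [16]. Its $\theta$-discretization is (1.6).

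**Theorem 4.2** *Let $2/3\le\lambda\le1$ and $r>0$, and let $\{u_n\}$ satisfy (1.6).*

(I) *If $s_0\in Uu_0+\partial\phi(u_0)$, then for all $n\ge1$, with $t=nr$,*
$$\|u_n-u_{n-1}\|\le r\|s_0\|,\qquad\|u_n-u(t)\|\le\sqrt{5tr}\,\|s_0\|.$$

(II) *Suppose that $U+\partial\phi$ has a zero, and that either $\lambda>2/3$ or $U$ is Lipschitz. Then $\{u_n\}$ converges weakly to a zero.*

*For every $\lambda<2/3$ and $r>0$, both conclusions fail for some linear monotone $U$ on $\mathbb R^3$, with $\phi$ the indicator function of $\mathbb R^3_+$.*

*Proof* The last assertion follows from the exponentially growing orbit in Theorem 3.2(a).

Put $s_n=-\delta u_n/r$, $a_n=Um_n$, $g_n=s_n-a_n\in\partial\phi(u_n)$ and $\omega_n=\langle\delta g_n,\delta u_n\rangle$. The derivations of (2.4) and (2.5) in case (W1) did not use $\lambda>2/3$. The first, with any point of the graph in place of $(p,0)$, gives
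$$\langle s_n-s,m_n-y\rangle\ge-\mu\omega_n\quad\text{whenever } s\in Uy+\partial\phi(y),\ n\ge2.\tag{4.1}$$
The second, together with $\delta m_n=-r\bar s_n$, (2.1) and $\nu\ge\mu$, gives
$$\delta\big(r\|s_n\|^2+2\mu\omega_n\big)+r\nu\|\delta s_n\|^2\le0,\quad n\ge3.\tag{4.2}$$

(I) With $g_0=s_0-Uu_0$, inequality (4.1) also holds for $n=1$, and (4.2) for $n=2$. Since $\langle Um_1-Uu_0,\delta u_1\rangle\ge0$, we have
$$2\omega_1\le2r\langle s_0-s_1,s_1\rangle\le r\big(\|s_0\|^2-\|s_1\|^2\big).$$
Therefore $r\|s_n\|^2+2\mu\omega_n\le r\|s_0\|^2$ for all $n\ge1$, which proves the first estimate.

Let $w$ be the piecewise linear function with $w(nr)=u_n$. On $((n-1)r,nr)$ we have $w'=-s_n$ and $\|w-m_n\|\le r\|s_0\|$. By (4.1) with $y=u(t)$ and $s=-u'(t)$, almost everywhere on this interval
$$\frac12\frac d{dt}\|w-u\|^2\le\mu\omega_n+\|s_n+u'\|\,\|w-m_n\|\le\frac52r\|s_0\|^2.$$
Integration proves the second estimate.

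(II) For $\lambda>2/3$, apply Theorem 3.1 with $T=0$, $P=I$ and $H_2=H_3=\{0\}$.

Suppose that $U$ is $L$-Lipschitz. By (4.2), $\sum\|\delta s_n\|^2<\infty$. Since $\delta u_n=\delta m_n-\mu r\,\delta s_n$, monotonicity of $U$ and (2.1) give
$$\omega_n\le\langle\delta s_n,\delta m_n\rangle+\mu r\langle\delta a_n,\delta s_n\rangle\le-\frac r2\delta\big(\|s_n\|^2\big)+\mu rL\|\delta m_n\|\,\|\delta s_n\|.$$
Thus $\sum_{n=3}^N\omega_n\le M(1+E_N)$ for some $M$, where $E_N^2=\sum_{n\le N}\|\delta u_n\|^2$. For any zero $p$, (4.1) and (2.1) yield
$$\delta\big(\|u_n-p\|^2\big)+\nu\|\delta u_n\|^2\le2r\mu\omega_n.$$
Summation gives $E_N^2=O(1+E_N)$, so $E_N$ is bounded. It follows that $s_n\to0$, that $\sum\omega_n<\infty$, and that $\|u_n-p\|$ converges. By (4.1) and maximal monotonicity, every weak cluster point of $\{u_n\}$ is a zero. Opial's lemma completes the proof. □
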